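# Integrability of the Lipschitz upper semicontinuity modulus of linear inequality systems under full perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** When all the coefficients of a linear inequality system are perturbed, the Lipschitz upper semicontinuity modulus of the feasible set mapping is finite at every system with a nonempty bounded solution set. It is not locally bounded, however, and Hoffman's lemma fails. We determine how much of the parameter space is responsible for this. Around any such system, either the modulus is bounded or the parameters at which it exceeds $\kappa$ fill a volume of exact order $\kappa^{-2}$. Hence the modulus is locally integrable, unlike the inverse distance to ill-posedness, and Hoffman's lemma holds with constant $\kappa$ outside a set of volume $O(\kappa^{-2})$. The underlying estimate is sharp in the dimension and independent of the number of constraints. If one Gaussian vector of variance $\sigma^2$ is added to all rows, then for feasible sets in the unit ball of $\mathbb R^n$ the worst-case mean of the modulus has order $(1+\log n)/\sigma$. Without a bound on the size of the feasible set, the exponent $2$ drops to $1$ for right-hand side perturbations and to $1/2$ for full perturbations.

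## 1 Introduction

We study the stability of the solution set of the system
$$\{a_t'x\le b_t,\ t\in T:=\{1,\dots,m\}\},\tag{1}$$
with unknown $x\in\mathbb R^n$ and parameter $p=(A,b)\in\Theta:=\mathbb R^{m\times n}\times\mathbb R^m$. The rows of $A$ are the transposes $a_t'$ of the vectors $a_t$. Two mappings are attached to (1):
$$\mathcal F(A,b):=\{x\in\mathbb R^n\mid Ax\le b\},\qquad \mathcal F_A(b):=\mathcal F(A,b).$$
The first models *full* perturbations and the second *right-hand side* (RHS) perturbations. For $p\in\operatorname{dom}\mathcal F$, that is, for consistent systems, we write their Lipschitz upper semicontinuity moduli as
$$L(p):=\operatorname{Lipusc}\mathcal F(A,b),\qquad L_0(p):=\operatorname{Lipusc}\mathcal F_A(b).$$

Our starting point is the paper of Camacho, Cánovas, Gfrerer and Parra [4], which computes $L(p)$. The modulus $L_0(p)$ had been computed in [6], and the method has since been extended to other mappings in [3]. By [4], $L(p)$ is finite whenever $\mathcal F(p)$ is nonempty and bounded. On the other hand, [4, Example 2] exhibits a convergent sequence of systems, with uniformly bounded feasible sets, along which $L$ tends to infinity. So Hoffman's lemma [12] does not carry over to $\mathcal F$, even locally. This leads to the question of the present paper:

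*How large is the set of parameters at which the modulus exceeds a given level $\kappa$? In particular, is the modulus finite on average?*

Earlier work is of two kinds. Qualitatively, Luo and Tseng [14] characterized when the error bound constant of a linear system stays bounded under perturbations; see [13] for convex inequalities and [5] for the continuity of calmness moduli. Quantitatively, the estimates of Robinson [17] and Renegar [16] bound such constants through the inverse of a Slater slack or of a distance to ill-posedness. The corresponding condition numbers were studied under random perturbations by Dunagan, Spielman and Teng [10] and by Amelunxen and Bürgisser [1]. Their tail bounds decay like $\kappa^{-1}$, up to logarithms, and control the mean of the *logarithm* of the condition number. This route cannot bound the mean of $L$, because the inverse distance to ill-posedness is not integrable (Remark 2).

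We show that the modulus is smaller by a full power. For feasible sets in a fixed ball, its tail decays like $\kappa^{-2}$ and its mean is finite. When the same Gaussian vector is added to all rows, Theorems 3 and 4 determine the worst-case tail and mean in the unit ball up to absolute constants. When the coefficients are perturbed independently, Theorem 5 bounds the mean with a polylogarithmic dependence on $m$. Theorem 6 proves that the exponent $2$ is exact around *every* system with bounded feasible set at which the modulus is not locally bounded. Corollary 2 derives an optimal substitute for Hoffman's lemma. Finally, Theorem 7 shows that full and RHS perturbations have different exponents once large feasible sets are allowed.

Section 2 collects the notation and the known results that we use. Section 3 contains the main results. Section 4 gives conclusions, examples and open questions.

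## 2 Preliminaries

The space $\mathbb R^n$ carries the Euclidean norm, right-hand sides are measured by $\|\cdot\|_\infty$, and $\|p\|:=\max_{t\in T}\max\{\|a_t\|,|b_t|\}$. Distances are denoted by $d$, Lebesgue measure by $\operatorname{vol}$, and positive parts by $(\cdot)_+$. We write $\phi$ and $\bar\Phi$ for the density and the upper tail of the standard normal law.

For a multifunction $\mathcal M$ between metric spaces, $\operatorname{Lipusc}\mathcal M(\bar y)$ is the infimum of those $\kappa\ge0$ for which
$$d(x,\mathcal M(\bar y))\le\kappa\,d(y,\bar y)\quad\text{for all $y$ near $\bar y$ and all } x\in\mathcal M(y).$$
If the inequality is only required for $x$ near $\bar x\in\mathcal M(\bar y)$, the infimum is the *calmness modulus* $\operatorname{clm}\mathcal M(\bar y,\bar x)$.

We associate with $p=(A,b)$ the quantities
$$f_p(x):=\max_{t\in T}(a_t'x-b_t),\qquad \varrho(p):=\sup_{x\in\mathcal F(p)}\|x\|,\qquad \gamma(A):=\min_{\|\nu\|=1}\max_{t\in T}a_t'\nu .$$
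The number $\gamma(A)$ is the signed distance from $0_n$ to the boundary of $\operatorname{conv}\{a_t,\ t\in T\}$, positive when $0_n$ is an interior point. Throughout, $R\ge1$ and
$$\Theta_R:=\{p\in\operatorname{dom}\mathcal F\mid\varrho(p)\le R\},\qquad \Theta_{\rm b}:=\bigcup_{R}\Theta_R .$$
These sets and functions, like $L$ and $L_0$, are semialgebraic and hence measurable.

For $x\in\mathcal F(p)$, let $T_p(x):=\{t\in T\mid a_t'x=b_t\}$. Let $\mathcal D_p(x)$ be the family of sets $D\subset T_p(x)$ for which some $z\in\mathbb R^n$ satisfies $a_t'z=1$ for $t\in D$ and $a_t'z<1$ for $t\in T_p(x)\setminus D$. The known formulas for the moduli are as follows, with the empty set contributing $0$.

**Theorem 1.** *Let $p\in\operatorname{dom}\mathcal F$.*

(i) [7, Theorems 4 and 5] *For $x\in\mathcal F(p)$,*
$$\operatorname{clm}\mathcal F_A(b,x)=\max_{D\in\mathcal D_p(x)}d(0_n,\operatorname{conv}\{a_t,\ t\in D\})^{-1},\qquad \operatorname{clm}\mathcal F(p,x)=(1+\|x\|)\operatorname{clm}\mathcal F_A(b,x).$$

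(ii) [6, Theorems 4 and 5] $L_0(p)=\max_{x\in\mathcal F(p)}\operatorname{clm}\mathcal F_A(b,x)$.

(iii) [4, Theorems 4 and 5] *If $p\in\Theta_{\rm b}$, then $L(p)=\max_{x\in\mathcal F(p)}\operatorname{clm}\mathcal F(p,x)$.*

The next lemma lists the consequences that we need.

**Lemma 1.** *Let $p\in\operatorname{dom}\mathcal F$ and $\varepsilon>0$.*

(i) *For all $x$ we have $d(x,\mathcal F(p))\le L_0(p)f_p(x)_+$. In particular,*
$$d(x,\mathcal F(p))\le(1+\|x\|)L_0(p)\|p-q\|\quad\text{whenever }x\in\mathcal F(q).$$

(ii) *If $L_0(p)>1/\varepsilon$, there are $x\in\mathcal F(p)$, a set $D\subset T_p(x)$ with $1\le|D|\le n$, and $y\in\operatorname{conv}\{a_t,\ t\in D\}$ with $\|y\|<\varepsilon$. Thus $f_p(x)=0$ and $y\in\partial f_p(x)$.*

(iii) *If $x\in\mathcal F(p)$ and the vectors $a_t$, $t\in T_p(x)$, are linearly independent, then $L_0(p)\ge d(0_n,\operatorname{conv}\{a_t,\ t\in T_p(x)\})^{-1}$.*

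(iv) *Every $x\in\mathcal F(p)$ satisfies $\gamma(A)\|x\|\le\|b\|_\infty$. Moreover, $p\in\Theta_{\rm b}$ if and only if $\gamma(A)>0$. In that case, with $\varrho=\varrho(p)$,*
$$L_0(p)\le L(p)\le(1+\varrho)L_0(p),\qquad \varrho\le\|b\|_\infty L_0(p),\qquad \varrho(1+\varrho)\le\|b\|_\infty L(p).$$

**Proof.** (i) Let $z$ be the projection of $x$ onto $\mathcal F(p)$. For $0<s<1$, the point $z+s(x-z)$ belongs to $\mathcal F_A(b+s(Ax-b)_+)$ and lies at distance $s\,d(x,\mathcal F(p))$ from $\mathcal F(p)$. Letting $s\downarrow0$ gives the first inequality. For the second, note that $f_p(x)\le(1+\|x\|)\|p-q\|$ on $\mathcal F(q)$.

(ii) Theorem 1 provides $x$, $D\in\mathcal D_p(x)$ and $y$. The vectors $a_t$, $t\in D$, lie in a hyperplane, so by Carathéodory's theorem $n$ of them suffice.

(iii) In this case $T_p(x)\in\mathcal D_p(x)$.

(iv) We have $\gamma(A)\|x\|\le\max_ta_t'x\le\|b\|_\infty$, and $\gamma(A)\le0$ means that $\mathcal F(p)$ has a nonzero recession direction. The comparison of $L$ and $L_0$ follows from Theorem 1. Finally, take $x\in\mathcal F(p)$ with $\|x\|=\varrho$. For $s>0$, the point $(1+s)x$ belongs to $\mathcal F_A((1+s)b)$ and lies at distance $s\varrho$ from $\mathcal F(p)$. Hence $\varrho\le\|b\|_\infty\operatorname{clm}\mathcal F_A(b,x)$, and Theorem 1 gives the last two inequalities. ∎

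We also use two classical Gaussian estimates.

**Theorem 2.** (i) (Ball [2]; see also [10]) *If $C\subset\mathbb R^n$ is a convex body and $u\sim N(\bar u,s^2I_n)$, then $\mathbb P[d(u,\operatorname{bd}C)\le\eta]\le8n^{1/4}\eta/s$ for all $\eta>0$.*

(ii) (Nazarov [15], in the form given in [9]) *Let $Y_1,\dots,Y_N$ be centered and jointly Gaussian, with variances at least $s^2$. For all $y\in\mathbb R^N$ and $\eta>0$,*
$$\mathbb P[Y_i\le y_i+\eta\ \ \forall i]-\mathbb P[Y_i\le y_i\ \ \forall i]\le\frac\eta s\left(\sqrt{2\log N}+2\right).$$

## 3 Distribution of the Lipschitz upper semicontinuity modulus

By Lemma 1(ii), a large modulus requires a short subgradient of $f_p$ on its zero level set. The following proposition shows that this is a second-order rare event, for an arbitrary convex function. Its proof compares a conjugate function with its Gaussian average. A related idea, bounding the oscillation of a subdifferential by an integrated Laplacian, appears in Carlier, Delalande and Mérigot [8].

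**Proposition 1.** *Let $f:\mathbb R^n\to\mathbb R$ be convex, let $(u,w)\sim N(0,s^2I_{n+1})$, and put $\psi(x):=f(x)-u'x-w$. For $\varepsilon>0$, the probability that some $x$ satisfies*
$$\|x\|\le R,\qquad\psi(x)=0,\qquad d(0_n,\partial\psi(x))\le\varepsilon\tag{2}$$
*is at most $\min\{R\varepsilon/s,\ 2\sqrt n\,R\varepsilon^2/s^2\}$.*

**Proof.** The event is a closed set of pairs $(u,w)$. Let $G$ be a standard Gaussian vector in $\mathbb R^n$, independent of $(u,w)$. Put $\tau:=5\varepsilon/3$ and
$$h(z):=\max_{\|x\|\le R}\{z'x-f(x)\},\qquad h_\tau(z):=\mathbb E\,h(z+\tau G).$$
The function $h$ is convex and $R$-Lipschitz. We claim that (2) implies
$$0\le w+h(u)\le\min\left\{2R\varepsilon,\ \tfrac{18}5\big(h_\tau(u)-h(u)\big)\right\}.\tag{3}$$

Let $x$ satisfy (2), and choose $y\in\partial f(x)$ with $\|y-u\|\le\varepsilon$. Let $x_0$ attain the maximum defining $h(u)$. The affine functions
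$$\ell(z):=z'x-f(x),\qquad \ell_0(z):=z'x_0-f(x_0)$$
are minorants of $h$, with $\ell(y)=h(y)$ and $\ell_0(u)=h(u)$. Since $\psi(x)=0$, we have
$$\delta:=w+h(u)=\ell_0(u)-\ell(u)\ge0 .$$
Thus $\ell-\ell_0$ equals $-\delta$ at $u$ and is nonnegative at $y$. Its gradient is $x-x_0$, so
$$\delta\le\varepsilon\|x-x_0\|\le2R\varepsilon .$$

Next, $h-\ell_0\ge(\ell-\ell_0)_+$ and $\mathbb E\,\ell_0(u+\tau G)=h(u)$, where the expectation is taken over $G$. Therefore
$$h_\tau(u)-h(u)\ge\mathbb E\big(\tau\|x-x_0\|G_1-\delta\big)_+\ge\delta\,\mathbb E\big(\tfrac53G_1-1\big)_+ .$$
The second inequality holds because $a\mapsto(aG_1-\delta)_+$ is nondecreasing for $a\ge0$. The last expectation equals $\frac53\phi(0.6)-\bar\Phi(0.6)=0.281\ldots>\frac5{18}$. This proves (3).

For fixed $u$, condition (3) confines $w$ to an interval, and the density of $w$ is at most $1/(s\sqrt{2\pi})$. The length $2R\varepsilon$ gives the first bound. For the second, $u+\tau G$ has the law of $\sqrt{s^2+\tau^2}\,G$, so
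$$\mathbb E\,[h_\tau(u)-h(u)]=\mathbb E\big[h(\sqrt{s^2+\tau^2}\,G)-h(sG)\big]\le R\sqrt n\,\big(\sqrt{s^2+\tau^2}-s\big)\le\frac{R\sqrt n\,\tau^2}{2s}.$$
The probability is thus at most $(5/\sqrt{2\pi})\sqrt n\,R\varepsilon^2/s^2$, and $5/\sqrt{2\pi}<2$. ∎

We divide the rest of the section according to the restriction placed on the feasible set.

### 3.1 Feasible sets in a fixed ball

We first use only $n+1$ random numbers. A *common perturbation of size $\sigma$* of $\bar p\in\Theta$ is the random parameter $p$ with
$$a_t=\bar a_t-u,\qquad b_t=\bar b_t+w\qquad(t\in T),\qquad (u,w)\sim N(0,\sigma^2I_{n+1}).$$
No assumption is made on $\bar p$ or on $m$. We write $\mathbb E[X;E]$ for the expectation of $X$ over an event $E$.

**Theorem 3.** *Let $p$ be a common perturbation of size $\sigma$ of any $\bar p$. For all $\kappa>0$,*
$$\mathbb P[p\in\Theta_R,\ L_0(p)>\kappa]\le\min\left\{\frac{R}{\sigma\kappa},\ \frac{2\sqrt n\,R}{\sigma^2\kappa^2}\right\}.$$
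*Moreover,*
$$\mathbb E[L_0(p);\,p\in\Theta_R]\le\frac R\sigma\left(2+\log(2\sqrt n)\right).$$
*Both bounds also hold with $L(p)/(1+R)$ in place of $L_0(p)$.*

**Proof.** Since $f_p(x)=f_{\bar p}(x)-u'x-w$, the tail bound follows from Lemma 1(ii) and Proposition 1 with $\varepsilon=1/\kappa$. For the mean, use
$$\int_0^\infty\min\left\{1,\frac\alpha\kappa,\frac\beta{\kappa^2}\right\}d\kappa\le\alpha\left(2+\Big(\log\frac\beta{\alpha^2}\Big)_+\right)\qquad(\alpha,\beta>0).\tag{4}$$
The last assertion follows from Lemma 1(iv). ∎

**Remark 1.** The same bounds hold for the best constant in the error bound $d(x,\{\psi\le0\})\le\kappa\,\psi(x)_+$ of any convex inequality perturbed as in Proposition 1. This covers semi-infinite systems and linear matrix inequalities. Indeed, suppose that $\{\psi\le0\}$ is nonempty, lies in the ball of radius $R$, and contains no point satisfying (2). If $z$ is the projection onto it of an outside point $x$, then $x-z$ is a positive multiple of some $y\in\partial\psi(z)$. Hence $\psi(x)\ge y'(x-z)\ge\varepsilon\|x-z\|$.

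For $R=1$, both regimes of the tail and the logarithm in the mean are unavoidable. The construction uses a random polytope, as does Nazarov's lower bound for Gaussian perimeters [15].

**Theorem 4.** *There is an absolute constant $c_0>0$ such that, for all $n\geq1$ and $\sigma,\kappa>0$,*
$$\sup_{\bar p}\mathbb P[p\in\Theta_1,\ L_0(p)>\kappa]\ge c_0\min\left\{1,\frac1{\sigma\kappa},\frac{\sqrt n}{\sigma^2\kappa^2}\right\}$$
*and*
$$\sup_{\bar p}\mathbb E[L_0(p);\,p\in\Theta_1]\ge c_0\frac{1+\log n}\sigma .$$
*Here $\bar p$ ranges over all finite systems in $n$ variables, and $p$ is its common perturbation of size $\sigma$. The same holds for $L$.*

**Proof.** As $L\ge L_0$, it suffices to treat $L_0$. Multiplying the data by $\sigma$ divides $L_0$ by $\sigma$, so we may take $\sigma=1$.

*Step 1: systems built from separated sets.* Call a nonempty finite subset $V$ of the open unit ball *separated* if $v'(v-\tilde v)\ge1/8$ for all distinct $v,\tilde v\in V$. Given such a set and $\mu\in\mathbb R$, put
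$$X:=\max_{v\in V}u'v,\qquad\beta:=\mu-w,\qquad Y:=\max\left\{\frac1{8(X-u'v)}\ \Big|\ v\in V,\ u'v<\beta\le X\right\},$$
with $Y:=0$ if no $v$ qualifies.

Write $\operatorname{conv}V=\mathcal F(q)$ for a finite system $q$. For $M>0$, let $\bar p_M$ be a finite system with $f_{\bar p_M}=\mu+M(f_q)_+$, and let $p_M$ be its common perturbation. We claim that
$$\liminf_{M\to\infty}L_0(p_M)\,\mathbf 1_{\Theta_1}(p_M)\ge Y.\tag{5}$$

Suppose that $v\in V$ and $u'v<\beta\le X$. The closed convex sets $\mathcal F(p_M)$ decrease to the nonempty compact set
$$P:=\{x\in\operatorname{conv}V\mid u'x\ge\beta\}.$$
They therefore converge to $P$ in the Hausdorff metric, and $p_M\in\Theta_1$ for large $M$. Write $x\in P$ as a convex combination of $V$ with weight $\lambda$ on $v$. Then
$$\beta\le u'v+(1-\lambda)(X-u'v),\qquad\|v-x\|\ge v'(v-x)\ge\frac{1-\lambda}8 .$$
Hence $d(v,P)\ge(\beta-u'v)/(8(X-u'v))$. Since $f_{p_M}(v)=\beta-u'v$, Lemma 1(i) yields (5).

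*Step 2: choice of $V$.* We construct a number $\mu$ and a random separated set $V$, independent of $(u,w)$, such that
$$\mathbb P\left[Y\ge\frac1{16\varepsilon}\right]\ge c_1\,\varepsilon\min\{1,\sqrt n\,\varepsilon\}\qquad(0<\varepsilon\le1),\tag{6}$$
where $c_1>0$ is absolute.

For $n$ below an absolute constant, take $V=\{\pm(\frac12,0,\dots,0)'\}$ and $\mu=0$. The event $\{\varepsilon\le|u_1|\le2\varepsilon,\ |w|<|u_1|/2\}$ has probability of order $\varepsilon^2$ and implies $Y\ge1/(16\varepsilon)$.

Now let $n$ be large. Put $N:=\lceil e^{n/1000}\rceil$, define $z$ by $\bar\Phi(z)=1/N$, and take $\mu:=z/2$. Then
$$\log N\le n/500,\qquad z\ge\sqrt n/30\ge3,\qquad z^2\le n/250 .$$
Let $G_1,\dots,G_N$ be independent standard Gaussian vectors. Retain the index $k$ if $\|G_k\|<2\sqrt n$ and $G_k'(G_k-G_l)\ge n/2$ for all $l\ne k$. Let $V$ consist of the points $G_k/(2\sqrt n)$ with $k$ retained, or put $V:=\{0_n\}$ if there are none. This set is separated.

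Condition on $u$ and write $G_k=\xi_ku/\|u\|+H_k$ with $H_k\perp u$. The $\xi_k$ and $H_k$ are independent standard Gaussians in their respective spaces. We impose the following conditions in turn.

(a) *The number $\theta:=\|u\|/\sqrt n$ satisfies $|\theta-1|\le2/\sqrt n$.* This has probability at least $1/2$, by Chebyshev's inequality for $\|u\|^2$.

(b) *The largest value $\xi_i$ lies in $[z-1,z]$.* This has probability at least $(1-1/N)^N-e^{-N\bar\Phi(z-1)}$, which exceeds $1/4$ for large $n$.

(c) *Some $\xi_j$ lies in $[\xi_i-2\varepsilon,\xi_i-\varepsilon]$.* Given $i$ and $\xi_i$, the other $N-1$ variables are independent. On this interval, which is contained in $[0,z]$, their density is at least $\phi(z)\ge z/N$. The conditional probability is thus at least $1-e^{-\varepsilon z/2}$. Let $j$ be the first such index.

(d) *Both $i$ and $j$ are retained.* Fix all the $\xi_l$ and let $k\in\{i,j\}$. With probability tending to $1$ as $n\to\infty$, we have $3n/4\le\|H_k\|^2\le2n$ and $H_k'H_l\le2\|H_k\|\sqrt{\log N}$ for all $l\ne k$. Since $0\le\xi_k\le z$ and $\xi_l\le z$, this gives $\|G_k\|^2<4n$ and
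$$G_k'(G_k-G_l)\ge\tfrac34n-z^2-2\sqrt{2n\log N}\ge\tfrac12n .$$
So the conditional probability is at least $1/2$.

Under (a)–(d) we have $X=\theta\xi_i/2$ and $|X-\mu|\le1$. The point $v:=G_j/(2\sqrt n)\in V$ satisfies $\varepsilon/4\le X-u'v\le2\varepsilon$. The condition $u'v<\beta\le X$ therefore says that $w$ lies in a subinterval of $[-3,3]$ of length at least $\varepsilon/4$. This has probability at least $\phi(3)\varepsilon/4$ and implies $Y\ge1/(16\varepsilon)$. Multiplying the conditional probabilities proves (6).

*Step 3: conclusion.* With $\varepsilon=\min\{1,1/(32\kappa)\}$, (6) gives $\mathbb P[Y>\kappa]\ge c_2\min\{1,1/\kappa,\sqrt n/\kappa^2\}$. Integrating gives $\mathbb EY\ge c_3(1+\log n)$, with $c_2,c_3>0$ absolute. For each of these two inequalities, Fubini's theorem provides a deterministic $V$ that satisfies it. Now apply (5) and Fatou's lemma. ∎

We turn to the usual model of smoothed analysis, in which all $m(n+1)$ coefficients are perturbed independently. We may assume $m\ge n+1$, since otherwise $\Theta_{\rm b}$ is empty.

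**Theorem 5.** *Let $p\sim N(\bar p,\sigma^2I)$ and $K:=\min\{\sqrt m,\ 7(n+1)\sqrt{\log m}\}$. For all $\kappa>0$,*
$$\mathbb P[p\in\Theta_R,\ L_0(p)>\kappa]\le\min\left\{\frac{KR}{\sigma\kappa},\ \frac{2m\sqrt n\,R}{\sigma^2\kappa^2}\right\}.$$
*Moreover,*
$$\mathbb E[L_0(p);\,p\in\Theta_R]\le\frac{KR}\sigma\left(2+\log(2m\sqrt n)\right).$$
*Both bounds also hold with $L(p)/(1+R)$ in place of $L_0(p)$.*

**Proof.** Put $\varepsilon:=1/\kappa$. The average of the $m$ row perturbations has law $N(0,(\sigma^2/m)I_{n+1})$ and is independent of the deviations from that average. Conditioning on the deviations, Proposition 1 gives
$$\mathbb P[\text{some $x$ satisfies (2) with }\psi=f_p]\le\min\left\{\frac{\sqrt m\,R\varepsilon}\sigma,\ \frac{2m\sqrt n\,R\varepsilon^2}{\sigma^2}\right\}.\tag{7}$$
By Lemma 1(ii), this proves the tail bound with $\sqrt m$ in place of $K$.

For the other value of $K$, condition on $A$ with $\gamma(A)>0$ and put $r(p):=-\min f_p$. Suppose that $p\in\Theta_R$ and $L_0(p)>1/\varepsilon$. Take $x$ and $y$ from Lemma 1(ii), and a minimizer $x_0\in\mathcal F(p)$ of $f_p$. The subgradient inequality gives
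$$0\le r(p)\le y'(x-x_0)\le2R\varepsilon .$$

By linear programming duality, $r(p)$ is the minimum of $\lambda'b$ over the vertices $\lambda$ of
$$\Big\{\lambda\ge0\ \Big|\ A'\lambda=0_n,\ \sum_t\lambda_t=1\Big\}.$$
Each vertex is determined by its support, which has at most $n+1$ elements. So there are at most $m^{n+1}$ vertices, and each $\lambda'b$ has variance at least $\sigma^2/(n+1)$. Theorem 2(ii) yields
$$\mathbb P[0\le r(p)\le2R\varepsilon\mid A]\le\frac{2R\varepsilon\sqrt{n+1}}\sigma\left(\sqrt{2(n+1)\log m}+2\right)\le\frac{7(n+1)\sqrt{\log m}\,R\varepsilon}\sigma .$$
The remaining assertions follow from (4) and Lemma 1(iv). ∎

### 3.2 Behavior around a nominal system

We now fix $\bar p\in\Theta_{\rm b}$. By Lemma 1(iv) and the continuity of $\gamma$, there is an $R$ such that every sufficiently small open ball $U$ centered at $\bar p$ satisfies
$$U_0:=U\cap\operatorname{dom}\mathcal F\subset\Theta_R .$$
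Call $\bar p$ *singular* if
$$0_{n+1}\in\operatorname{conv}\{(\bar a_t,\bar b_t),\ t\in I\}\quad\text{for some $I\subset T$ with }|I|\le n .$$
Without the restriction $|I|\le n$, this condition describes the failure of the Slater condition.

The alternative between boundedness and unboundedness in the next theorem is in the line of [14]. The new information is the volume estimate.

**Theorem 6.** *Let $\bar p\in\Theta_{\rm b}$, and let $U$ be a sufficiently small open ball centered at $\bar p$.*

(i) *If $\bar p$ is not singular, then $L$ is bounded on $U_0$, and $\mathcal F$ is Lipschitz continuous on $U_0$ for the Hausdorff metric.*

(ii) *If $\bar p$ is singular, there are $c,C>0$ such that, for all $\kappa\ge1$,*
$$\frac c{\kappa^2}\le\operatorname{vol}\{p\in U_0\mid L_0(p)>\kappa\}\le\operatorname{vol}\{p\in U_0\mid L(p)>\kappa\}\le\frac C{\kappa^2}.$$

**Proof.** (i) Suppose that $p_k\to\bar p$ in $\operatorname{dom}\mathcal F$ and $L(p_k)\to\infty$. Then $L_0(p_k)\to\infty$. Lemma 1(ii) gives points $x_k\in\mathcal F(p_k)$ and convex combinations $y_k\to0_n$ of at most $n$ rows active at $x_k$. The same combinations of the right-hand sides equal $y_k'x_k$, which tends to $0$ because $\|x_k\|\le R$. Along a subsequence the index sets are constant and the weights converge, so $\bar p$ is singular. This proves boundedness, and Lipschitz continuity follows from Lemma 1(i).

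(ii) The upper bound follows from Theorem 5, since a Gaussian density is bounded below on $U$. For the lower bound, we first move to a convenient point of $U$.

Let $\sum_{t\in I}\bar\lambda_t(\bar a_t,\bar b_t)=0_{n+1}$ be a convex combination with positive weights and $|I|\le n$. Let $\bar x$ be an extreme point of $\mathcal F(\bar p)$. Then $I\subset T_{\bar p}(\bar x)$ and $|T_{\bar p}(\bar x)|\ge n$. Choose $B$ with $I\subset B\subset T_{\bar p}(\bar x)$ and $|B|=n$, and extend $\bar\lambda$ by zero to $B$.

Take positive weights $\lambda_t$, $t\in B$, with sum $1$ and close to $\bar\lambda_t$. Take also affinely independent vectors $\tilde a_t$, $t\in B$, close to $\bar a_t$, and a small $\delta>0$. Define $p^0$ by
$$a_t^0:=\tilde a_t-\sum_{l\in B}\lambda_l\tilde a_l,\quad b_t^0:=(a_t^0)'\bar x\quad(t\in B),\qquad(a_t^0,b_t^0):=(\bar a_t,\bar b_t+\delta)\quad(t\notin B).$$
If the changes are small enough, then $p^0\in U$. Moreover, $\bar x\in\mathcal F(p^0)$ and $T_{p^0}(\bar x)=B$. The set $\operatorname{conv}\{a_t^0,\ t\in B\}$ is an $(n-1)$-simplex with $0_n$ in its relative interior.

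Keep the rows outside $B$ as free variables, and parametrize those in $B$ by
$$a_t=e_t+u,\qquad b_t=a_t'x\qquad(t\in B),\qquad\text{where }\sum_{t\in B}\lambda_te_t=0_n .$$
Let all variables range over a small product neighborhood $W$ of $e=(a_t^0)_{t\in B}$, $u=0_n$, $x=\bar x$ and the remaining rows of $p^0$. On $W$ we have $p\in U$, $x\in\mathcal F(p)$ and $T_p(x)=B$.

The simplex $S_e:=\operatorname{conv}\{e_t,\ t\in B\}$ spans a hyperplane with unit normal $\nu_e$. For small $W$, it contains the orthogonal projection of $-u$ onto that hyperplane. Writing $A_B$ for the matrix of the rows in $B$, we get
$$d(0_n,\operatorname{conv}\{a_t,\ t\in B\})=|\nu_e'u|,\qquad|\det A_B|=(n-1)!\operatorname{vol}_{n-1}(S_e)\,|\nu_e'u| ,$$
and $\operatorname{vol}_{n-1}(S_e)$ is bounded away from $0$ on $W$.

Where $\nu_e'u\ne0$, the parametrization is injective and its Jacobian is a constant multiple of $|\det A_B|$. There we also have $L_0(p)\ge1/|\nu_e'u|$, by Lemma 1(iii). Consequently, for suitable $c',c>0$,
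$$\operatorname{vol}\{p\in U_0\mid L_0(p)>\kappa\}\ge c'\int_W|\nu_e'u|\,\mathbf 1_{\{0<|\nu_e'u|<1/\kappa\}}\ge\frac c{\kappa^2}.\qquad∎$$

Integrating these estimates answers the question about averages.

**Corollary 1.** *For $\bar p$ and $U$ as in Theorem 6, $\int_{U_0}L^\alpha<\infty$ for every $0<\alpha<2$. The following are equivalent: $\int_{U_0}L^2<\infty$; $L$ is bounded on $U_0$; $\bar p$ is not singular.*

**Remark 2.** Corollary 1 cannot be obtained from a distance to ill-posedness. The slack $r(p)=-\min f_p$ is continuous near $\bar p$, and adding $w$ to every $b_t$ increases it by $w$. If $\bar p$ violates the Slater condition, then $r(\bar p)=0$. By Fubini's theorem, $\{p\in U\mid0<r(p)<\varepsilon\}$ then has volume at least a constant times $\varepsilon$, for small $\varepsilon$. The distance from $p\in U_0$ to the inconsistent systems is at most $r(p)$. Hence neither its inverse nor $1/r$ is integrable on $U_0$.

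We can now say how much of Hoffman's lemma survives full perturbations.

**Corollary 2.** *For $\bar p$ and $U$ as in Theorem 6 and $\kappa\ge1$, there is a measurable set $N\subset U_0$ of volume $O(\kappa^{-2})$ such that*
$$d(x,\mathcal F(p))\le\kappa\|p-q\|\quad\text{for all }p,q\in U_0\setminus N\text{ and all }x\in\mathcal F(q).\tag{8}$$
*If $\bar p$ is singular, every measurable $N$ satisfying (8) has volume at least $c\kappa^{-2}$, with $c$ as in Theorem 6.*

**Proof.** The set $N:=\{p\in U_0\mid(1+R)L_0(p)>\kappa\}$ satisfies (8) by Lemma 1(i). Its volume is $O(\kappa^{-2})$ by Theorem 5.

Conversely, assume (8) and put $\Omega:=U_0\setminus N$. Singular parameters have a linearly dependent set of at most $n$ rows in $\mathbb R^{n+1}$, so they form a null set. Thus almost every $p\in\Omega$ is a nonsingular density point of $\Omega$.

Fix such a $p$. As $q\to p$, there are $\tilde q\in\Omega$ with $\|q-\tilde q\|=o(\|q-p\|)$. Apply Theorem 6(i) at $p$ to pass from $\mathcal F(q)$ to $\mathcal F(\tilde q)$, and then apply (8). This gives
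$$d(x,\mathcal F(p))\le(\kappa+o(1))\|q-p\|,$$
uniformly for $x\in\mathcal F(q)$. Hence $L(p)\le\kappa$. So $N$ contains $\{p\in U_0\mid L(p)>\kappa\}$ up to a null set, and Theorem 6(ii) applies. ∎

### 3.3 Feasible sets of arbitrary size

So far $L$ and $L_0$ have been comparable. They separate when the radius is no longer fixed, because of the factor $1+\|x\|$ in Theorem 1(i).

**Theorem 7.** *Let $m\ge n+1$ and $p\sim N(\bar p,\sigma^2I)$, with $\bar p$ arbitrary. Put*
$$\Gamma:=\frac{\sqrt m\,n^{1/4}}\sigma,\qquad C:=8\Gamma\left(\Gamma+1+\mathbb E\|b\|_\infty\right).$$
*There is $c>0$, depending on $\bar p$ and $\sigma$, such that for all $\kappa\ge1$,*
$$\frac c\kappa\le\mathbb P[p\in\operatorname{dom}\mathcal F,\ L_0(p)>\kappa]\le\frac C\kappa,\qquad\frac c{\sqrt\kappa}\le\mathbb P[p\in\Theta_{\rm b},\ L(p)>\kappa]\le\frac C{\sqrt\kappa}.$$

**Proof.** Write $a_t=e_t-u$ with $\sum_te_t=0_n$, and let $S:=\operatorname{conv}\{e_t,\ t\in T\}$. The variables $u$, $S$ and $b$ are independent, $u$ is Gaussian with covariance $(\sigma^2/m)I_n$, and $S$ is almost surely a convex body. Since $|\gamma(A)|=d(u,\operatorname{bd}S)$, Theorem 2(i) gives
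$$\mathbb P[\,|\gamma(A)|\le\eta\,]\le8\Gamma\eta\qquad(\eta>0).\tag{9}$$

*Upper bounds.* Suppose that $L_0(p)>\kappa$, and take $x$ and $y$ from Lemma 1(ii). By (7), the case $\|x\|\le\kappa$ has probability at most $2\Gamma^2/\kappa$. If $\|x\|>\kappa$, then $\gamma(A)\le\|b\|_\infty/\kappa$ by Lemma 1(iv), while $\gamma(A)\ge-\|y\|\geq-1/\kappa$. Conditioning on $b$ and using (9), this case has probability at most $8\Gamma(1+\mathbb E\|b\|_\infty)/\kappa$.

For $L$, take $R=\sqrt\kappa$. Theorem 5 gives
$$\mathbb P[p\in\Theta_R,\ L(p)>\kappa]\le\frac{2\Gamma^2R(1+R)^2}{\kappa^2}\le\frac{8\Gamma^2}{\sqrt\kappa}.$$
If $p\in\Theta_{\rm b}\setminus\Theta_R$, then $0<\gamma(A)\le\|b\|_\infty/R$. By (9), this has probability at most $8\Gamma\,\mathbb E\|b\|_\infty/\sqrt\kappa$.

*Lower bounds.* For a suitable $\rho\geq1$, there is positive probability that $b\in[1,2]^m$ and that $S$ contains the unit ball and lies in the ball of radius $\rho$. Condition on such $b$ and $S$, and let $0<\eta\le1$.

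The set $\operatorname{int}S\setminus(1-\eta/\rho)S$ has volume at least $(\eta/\rho)\operatorname{vol}S$, and its points are within distance $\eta$ of $\operatorname{bd}S$. The density of $u$ is bounded below on the ball of radius $\rho$. Hence, for some $c'>0$,
$$\mathbb P\big[b\in[1,2]^m,\ 0<\gamma(A)\le\eta\big]\ge c'\eta .$$
On this event, some unit vector $\nu$ satisfies $a_t'\nu\le\eta$ for all $t$. Thus $\nu/\eta\in\mathcal F(p)$, $p\in\Theta_{\rm b}$ and $\varrho(p)\ge1/\eta$. Lemma 1(iv) gives $L_0(p)\ge1/(2\eta)$ and $L(p)\ge1/(2\eta^2)$. Taking $\eta=1/(3\kappa)$ and $\eta=1/(2\sqrt\kappa)$, respectively, completes the proof. ∎

## 4 Conclusions, illustrations and further research

The table gives the exact order of the measure of the set where each modulus exceeds a large level $\kappa$.

| Parameters considered | RHS modulus $L_0$ | Full modulus $L$ |
|---|---|---|
| Near a nonsingular $\bar p\in\Theta_{\rm b}$ | $0$ | $0$ |
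| Near a singular $\bar p\in\Theta_{\rm b}$ | $\kappa^{-2}$ | $\kappa^{-2}$ |
| All of $\Theta_{\rm b}$, with a Gaussian measure | $\kappa^{-1}$ | $\kappa^{-1/2}$ |

In the local situation, Lemma 1(i) also bounds the Hausdorff distance between $\mathcal F(p)$ and $\mathcal F(q)$ by
$$(1+R)\big(L_0(p)+L_0(q)\big)\|p-q\|\qquad(p,q\in U_0).$$
Together with Corollary 1, this says that $\mathcal F$ is a Sobolev mapping on $U_0$, in the sense of Hajłasz [11], for every exponent $1\le\alpha<2$.

The first example shows where the second power of $\kappa$ comes from.

**Example 1.** Consider the systems $\{x\le1,\ -x\le1,\ ax\le b\}$ in $\mathbb R$, indexed by $(a,b)\in\mathbb R^2$. They are consistent when $b\ge-|a|$, and the only singular one is $(a,b)=(0,0)$. If $b>|a|$, then $L_0=1$ and $L=2$. If $|b|<|a|$, put $x:=b/a$. Theorem 1 gives
$$L_0=\max\left\{1,\frac1{|a|}\right\},\qquad L=\max\left\{2,\frac{1+|x|}{|a|}\right\}.$$
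Since $da\,db=|a|\,da\,dx$, for $\kappa\ge2$ the sets $\{L_0>\kappa\}$ and $\{L>\kappa\}$ have areas $2\kappa^{-2}$ and $\frac{14}3\kappa^{-2}$. Thus the systems are ill-posed along the whole curve $b=-|a|$, but the moduli blow up at only one of its points.

The second example shows that singularity depends on the description of the feasible set.

**Example 2.** Both systems
$$\{x_1\le0,\ x_2\le0,\ -x_1-x_2\le0\}\qquad\text{and}\qquad\{\pm x_1\le0,\ \pm x_2\le0\}$$
describe $\{0_2\}$ and violate the Slater condition. The first is not singular, so Hoffman's lemma holds around it under full perturbations. The second is singular, and Theorem 6(ii) applies. The limit system of [4, Example 2] is also singular, because it contains the inequality $0_2'x\le0$. The blow-up observed there along a sequence therefore occurs on sets of volume of order $\kappa^{-2}$, and it is integrable.

Two quantitative questions remain open. Theorem 4 establishes sharpness for $R=1$, and we have not determined the optimal joint dependence on $n$ and $R$. For independent perturbations, the mean in Theorem 5 is polylogarithmic in $m$, but the coefficient of $\kappa^{-2}$ is linear in $m$. It would be interesting to know whether that coefficient can be made independent of the number of constraints, as it is in Theorem 3.
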